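\documentclass[11pt]{amsart}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amssymb, url, hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{definition}[thm]{Definition}

\newcommand{\CF}{\mathrm{CF}}
\newcommand{\LT}{\mathrm{LT}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\dfn}[1]{\textbf{#1}}

\title{Gr\"obner Bases of Sampled Neural Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A neural code obtained in an experiment is a random sample of firing patterns, and a second experiment may return almost none of the same patterns. Which algebraic features of the code come out the same both times? We study this question for the vanishing ideal of the code, that is, the neural ideal together with the Boolean relations.

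Let the code consist of $m$ independent draws from an arbitrary distribution $\mu$ on $\{0,1\}^n$, where $2^{\alpha n}\le m\le 2^{-\alpha n}/\max_v\mu(v)$ for a fixed $\alpha>0$. Our main result is that the following hold with high probability, up to an error that is an exponentially small fraction of $m$. For all graded monomial orderings at once, the standard monomials form a nonrandom set. In every degree $d$, the Hilbert function equals its obvious upper bound $\min_A\big(H_A(d)+m\mu(A^c)\big)$. No symmetry of $\mu$ and no independence among the neurons is assumed. In contrast, if each neuron is subject to independent noise of fixed rate, then two such samples share a vanishing fraction of their canonical forms.

We also determine, for most sample sizes in this range, which new firing patterns obey the relationships read off from the Gr\"obner basis. Finally, for codes whose codewords are present independently with arbitrary probabilities, we show that the expected Hilbert function in degree $d+j$ is at least $1-5j2^{-j}$ times the corresponding upper bound in degree $d$.

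\smallskip
\noindent {\bf Keywords:} neural code, Gr\"obner basis, canonical form, Hilbert function, random sample

\smallskip
\noindent {\bf MSC classes:} 13P10 (Primary), 13D40, 60C05, 92C20 (Secondary)
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A population of neurons can produce far more firing patterns than an experiment can record. What reaches the experimenter is a sample, and a second recording yields a different one. If a feature of the observed activity is to tell us something about the neurons and their receptive fields, then it should at least be the same in both recordings.

Curto, Itskov, Veliz-Cuba, and Youngs proposed to summarize a set of firing patterns, called a {\em neural code}, by its {\em neural ideal} and by a generating set of that ideal, the {\em canonical form}~\cite{neural_ring}. Garcia {\em et al.}\ compared the canonical form with Gr\"obner bases~\cite{garcia}. They found that on small random codes the Gr\"obner basis is the faster one to compute, and they asked what its elements say about the code. The question is a difficult one, because these elements can be long polynomials with no evident meaning.

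The goal of this paper is to show that, for large sampled codes, the Gr\"obner basis records information about the {\em distribution} that produced the sample. Suppose that the sample is exponentially large in the number of neurons, but exponentially too small to be likely to contain any given pattern. Then two samples are nearly disjoint. We prove that they nevertheless have nearly the same standard monomials, for every graded ordering. We also give a formula for the number of standard monomials of each degree. The formula says that the sampled points impose independent conditions on polynomials of degree $d$, except insofar as too many of them fall in one fixed set. Both statements hold for every distribution that admits such sample sizes.

Over an infinite field, generic points impose independent conditions, and their initial ideals were described by Onn and Sturmfels~\cite{OS}. No such genericity is available in $\cube$. For the {\em uniform} distribution, the Hilbert function of a random sample governs the performance of Reed--Muller codes on the erasure channel, and it has been determined in various ranges of degrees~\cite{ASW,BHSS,KKMPSU,SS}, recently with very small error~\cite{scaling}. The concentration of the standard monomials of a dense uniform sample corresponds to polarization, proved by Ar\i kan for the lexicographic ordering~\cite{Arikan} and by Abbe and Ye for a graded one~\cite{AY}. These works use the symmetry or the recursive structure of the full cube, and we do not aim to improve on them in the uniform case. Distributions of neural activity have neither feature. For an arbitrary distribution, the only earlier estimate that we know is the one valid for all monotone submodular functions, which loses a factor of $1-1/e$~\cite{CCPV}.

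As in~\cite{KKMPSU}, we prove that certain monotone events have sharp thresholds. In place of symmetry, we use the fact that the polynomials vanishing on a sample form an ideal. A gradual threshold would produce many polynomials that isolate large sets of words. Their multiples would then span a space larger than the Hilbert function allows.

The paper is organized as follows. Section~\ref{sec:background} reviews neural ideals, Gr\"obner bases, and Hilbert functions. Section~\ref{sec:main} contains the main result (Theorems~\ref{thm:main} and~\ref{thm:exp}), which leads to two further questions:
\begin{enumerate}
\item Which hypotheses are needed, and is the canonical form reproducible as well?
\item Which stimuli obey the receptive-field relationships inferred from a sample?
\end{enumerate}
These are the subjects of Sections~\ref{sec:when} and~\ref{sec:RF}. We end with a discussion in Section~\ref{sec:discussion}.

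\section{Background}\label{sec:background}

Here we fix notation and collect some standard facts. We write $[n]:=\{1,\dots,n\}$ and $\binom{n}{\le d}:=\sum_{k\le d}\binom nk$. The complement of $A\subseteq\cube$ is $A^c$, and $\sd$ denotes symmetric difference.

\subsection{Neural codes and sampling}

A \dfn{neural code} on $n$ neurons is a subset of $\cube$. Given \dfn{receptive fields} $U_1,\dots,U_n$ in a stimulus space $X$, each stimulus gives a word that records which $U_i$ contain it. A random stimulus, possibly followed by noise, therefore gives a probability distribution on $\cube$.

\begin{definition}
Let $\mu$ be a probability distribution on $\cube$, and let $c_1,c_2,\dots$ be independent draws from $\mu$. The \dfn{sampled code} of size $m$ is $C_m:=\{c_1,\dots,c_m\}$. Its \dfn{undersampling ratio} is
\[
L~:=~\frac{1}{m\,\max_v\mu(v)}~.
\]
\end{definition}

Thus each word lies in $C_m$ with probability at most $1/L$, and
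\begin{equation}\label{eq:mass}
m\,\mu(P)~\le~|P|/L \qquad\text{for all } P\subseteq\cube .
\end{equation}

\begin{example}\label{ex:noise}
Take any receptive fields and any distribution of stimuli, and flip the response of each neuron independently with probability $\theta\in(0,1/2]$. We call the resulting distribution \dfn{$\theta$-noisy}. It satisfies $\max_v\mu(v)\le(1-\theta)^n$. So, if $m=\lceil 2^{\beta n}\rceil$ with $0<\beta<-\log_2(1-\theta)$, then both $m$ and $L$ are exponentially large.
\end{example}

\subsection{The neural ideal and its canonical form}

For $\sigma\subseteq[n]$, let $x_\sigma:=\prod_{i\in\sigma}x_i\in\mathbb{F}_2[x_1,\dots,x_n]$. A \dfn{pseudo-monomial} is a product $x_\sigma\prod_{j\in\tau}(1+x_j)$ with $\sigma\cap\tau=\emptyset$. As a function, it is the indicator of a subcube. The pseudo-monomials that vanish on a code $C$ generate the \dfn{neural ideal} $J_C$, and those that are minimal under divisibility make up the \dfn{canonical form} $\CF(J_C)$. The ideal of all polynomials vanishing on $C$ is
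\[
I(C)~=~J_C+\langle x_i(1+x_i)\mid i\in[n]\rangle~;
\]
see~\cite{neural_ring}. All Gr\"obner bases in this paper are Gr\"obner bases of $I(C)$. This amounts to working in the Boolean ring, as in the computations of~\cite{garcia}.

\subsection{Gr\"obner bases and Hilbert functions}

Fix a monomial ordering. It is \dfn{graded} if monomials of lower degree are always smaller. For $A\subseteq\cube$, a monomial is \dfn{standard} if it is not the leading term of an element of $I(A)$. Standard monomials are squarefree, and we set
\[
\Delta(A)~:=~\{\sigma\subseteq[n]\mid x_\sigma\text{ is standard for }I(A)\}~.
\]
Let $\LT(A)$ denote the set of leading terms of the reduced Gr\"obner basis of $I(A)$. It consists of the $x_\sigma$ for which $\sigma$ is a minimal non-face of $\Delta(A)$, and the $x_i^2$ for which $\{i\}\in\Delta(A)$. The \dfn{Hilbert function} $H_A(d)$ is the dimension of the space of functions on $A$ given by polynomials of degree at most $d$.

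\begin{lemma}\label{lem:basic}
Let $A\subseteq B\subseteq\cube$.
\begin{enumerate}
\item $\Delta(A)$ is closed under taking subsets, its monomials are a basis of the functions on $A$, and $\Delta(A)\subseteq\Delta(B)$.
\item For a graded ordering, $H_A(d)$ is the number of faces of $\Delta(A)$ of size at most $d$.
\item If $N_k$ is the number of faces of size $k$, then $(k+1)N_{k+1}\le nN_k$.
\item $H_A(d+1)\le(n+1)H_A(d)$, and $H_A(d)=|A|$ whenever $|A|\le2^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (1) and (2) are standard~\cite{CLO}. For (3), count the containments between faces of sizes $k$ and $k+1$. Part (4) follows from (2), (3), and the fact that a face of size $s$ has $2^s$ subsets.
\end{proof}

Following Nie and Wang~\cite{NW}, the \dfn{degree-$d$ closure} $Z_d(A)$ is the set of words at which every polynomial of degree at most $d$ in $I(A)$ vanishes. For a graded ordering, it is cut out by the Gr\"obner basis elements of degree at most $d$.

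Let $\ev(v):=(x_\sigma(v))_{|\sigma|\le d}$. Then $H_A(d)$ is the dimension of the span of $\ev(A)$, and $Z_d(A)$ consists of the words $v$ for which $\ev(v)$ is in that span. Hence $A\mapsto H_A(d)$ is the rank function of a matroid with closure operator $Z_d$. In particular, $H_{Z_d(A)}(d)=H_A(d)$.

\begin{example}
Let $A=\{000,110,011\}$. The only nonzero polynomial of degree at most $1$ in $I(A)$ is $x_1+x_2+x_3$, so $Z_1(A)=A\cup\{101\}$. For a graded ordering with $x_1>x_2>x_3$, we have $\Delta(A)=\{\emptyset,\{2\},\{3\}\}$. Adding the word $101$ creates the face $\{2,3\}$.
\end{example}

\subsection{The predicted Hilbert function}

For any set $A$, we have $H_{C_m}(d)\le H_A(d)+|C_m\setminus A|$. This motivates the next definition.

\begin{definition}
Let $\varphi_m(A):=H_A(d)+m\,\mu(A^c)$. The \dfn{predicted Hilbert function} is
\[
e_d(m)~:=~\min_{A\subseteq\cube}\varphi_m(A)~,
\]
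and the \dfn{core} $F_d(m)$ is the union of all sets $A$ that attain the minimum.
\end{definition}

Thus $\E\,H_{C_m}(d)\le e_d(m)\le\min\{m,\binom n{\le d}\}$. The following property of submodular minimization is well known.

\begin{lemma}\label{lem:core}
The core $F_d(m)$ minimizes $\varphi_m$, and $F_d(s)\subseteq F_d(t)$ for $s\le t$.
\end{lemma}

\begin{proof}
Let $A$ minimize $\varphi_s$ and let $B$ minimize $\varphi_t$. Submodularity of the rank gives
\[
\varphi_s(A\cap B)+\varphi_t(A\cup B)~\le~\varphi_s(A)+\varphi_t(B)-(t-s)\,\mu(A\setminus B)~.
\]
So $A\cup B$ minimizes $\varphi_t$, which proves both claims.
\end{proof}

In particular, the core is invariant under every invertible affine map of $\mathbb{F}_2^n$ that preserves $\mu$.

\begin{example}\label{ex:transitive}
Suppose that $\mu$ is uniform on a code $D$ on which a group of invertible affine maps acts transitively. Then $F_d(m)\cap D$ also minimizes $\varphi_m$, and it is either empty or all of $D$. So
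\[
e_d(m)~=~\min\{m,\,H_D(d)\}~.
\]
For instance, if $D$ consists of all words with exactly $k$ active neurons, then $H_D(d)=\binom nd$ for $d\le\min\{k,n-k\}$~\cite{HR}.
\end{example}

\begin{example}\label{ex:mixture}
Let $D\subseteq\mathbb{F}_2^n$ be a subspace of dimension $n/2$, and let $\mu$ be the average of the uniform distributions on $D$ and on $\cube$. By invariance, the core is $\emptyset$, $D$, $D^c$, or $\cube$. Let $d<n/2$. No nonzero function of degree at most $d$ is supported in $D$, so $H_{D^c}(d)=\binom n{\le d}$. Hence
\[
e_d(m)~=~\min\left\{m,\ \binom{n/2}{\le d}+m\,\mu(D^c),\ \binom n{\le d}\right\}.
\]
\end{example}

\section{Main Result}\label{sec:main}

In this section, we show that the standard monomials of a sampled code are close to a nonrandom set, and that the predicted Hilbert function counts them. Given $\mu$, $m$, and a monomial ordering, let
\[
\Delta^*~:=~\{\sigma\subseteq[n]\mid\PP(\sigma\in\Delta(C_m))\ge1/2\}~.
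\]

\begin{thm}\label{thm:main}
Let $\mu$ be any distribution on $\cube$, let $m\ge1$, and let $L$ be the undersampling ratio. Let $1\le d\le n$.
\begin{enumerate}
\item For every graded monomial ordering,
\[
\E\,\big|\{\sigma\in\Delta(C_m)\sd\Delta^* : |\sigma|\ge d\}\big|~\le~4n\,L^{-d/(4n)}\,m~.
\]
\item The Hilbert function satisfies
\[
e_d(m)-7\,L^{-d/(16n)}\,m~\le~\E\,H_{C_m}(d)~\le~e_d(m)~.
\]
\end{enumerate}
\end{thm}

The error in (2) is $o(m)$ whenever $L^{d/n}\to\infty$, and no constant lower bound on $L^{d/n}$ suffices (Example~\ref{ex:sharp}). When $m$ and $L$ are exponentially large, we can treat all degrees and all graded orderings together.

\begin{thm}\label{thm:exp}
For every $\alpha>0$ there is $c>0$ such that the following holds for all large $n$. Let $\mu$ be a distribution on $\cube$, and suppose that $m\ge2^{\alpha n}$ and $L\ge2^{\alpha n}$. Then, with probability at least $1-2^{-n}$,
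\[
|\Delta(C_m)\sd\Delta^*|\le2^{-cn}m\qquad\text{and}\qquad|H_{C_m}(d)-e_d(m)|\le2^{-cn}m
\]
for all graded monomial orderings and all degrees $d$.
\end{thm}

The proofs appear in Sections~\ref{sec:proof} and~\ref{sec:proof-exp}. They require the following form of the isoperimetric inequality of Margulis and Talagrand~\cite{Margulis,Tal93}; see also Bobkov and G\"otze~\cite{BG}. We include a martingale proof in the spirit of Eldan and Gross~\cite{EG}.

\begin{lemma}\label{lem:variance}
Let $\mathcal A$ be a family of codes that is closed under adding words. Let $\lambda(B):=\mu\{v\mid B\cup\{v\}\in\mathcal A\}$ for $B\notin\mathcal A$, and let $\lambda(B):=0$ for $B\in\mathcal A$. Then $q:=\PP(C_m\in\mathcal A)$ satisfies
\[
q(1-q)~\le~\E\sqrt{m\,\lambda(C_{m-1})}~.
\]
\end{lemma}

\begin{proof}
Let $Y$ be the indicator of $C_m\in\mathcal A$, and let $Y_i:=\E[Y\mid c_1,\dots,c_i]$. Let $s_i$ be the standard deviation of $Y_i$ given $c_1,\dots,c_{i-1}$. Then $q(1-q)=\sum_{i=1}^m\E\,s_i^2$. We bound $s_i$ in two ways.

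First, condition on $c_1,\dots,c_{i-1}$. For $k=i,\dots,m$, the spaces of mean-zero functions of $c_k$ are mutually orthogonal. By symmetry, the projection of $Y$ to each of them has norm $s_i$. As $Y$ has variance at most $1/4$, Bessel's inequality gives $(m-i+1)s_i^2\le1/4$.

Second, fix all draws except $c_i$, and let $B$ be the code that they form. Then the variance of $Y$ is at most $\lambda(B)$. Standard deviation is a seminorm, and $Y_i$ is an average of $Y$ over $c_{i+1},\dots,c_m$. So $\E\,s_i\le\E\sqrt{\lambda(C_{m-1})}$.

The two bounds together give
\[
q(1-q)~\le~\sum_{i=1}^m\frac{\E\,s_i}{2\sqrt{m-i+1}}~\le~\sqrt m\ \E\sqrt{\lambda(C_{m-1})}~.\qedhere
\]
\end{proof}

\subsection{Triangular families}

To apply Lemma~\ref{lem:variance}, we must understand the sets of words whose arrival changes the ideal in a prescribed way. These sets turn out to have the following structure.

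\begin{definition}
A sequence $P_1,\dots,P_u$ of subsets of $\cube$ is \dfn{triangular in degree $d$} if, for each $i$, some polynomial $f_i$ of degree at most $d$ equals $1$ on $P_i$ and vanishes on $P_1\cup\dots\cup P_{i-1}$.
\end{definition}

A triangular sequence in a set $Z$ has at most $H_Z(d)$ nonempty members. The next result, which is the key step of the paper, says that it has far fewer large members. Its proof starts with a generating-function version of a known lower bound on Hilbert functions; compare~\cite{KS}.

\begin{thm}\label{thm:triangular}
Let $1\le d\le n$. If $P_1,\dots,P_u\subseteq Z\subseteq\cube$ is triangular in degree $d$, then
\[
\sum_{i=1}^u|P_i|^{d/(2n)}~\le~2H_Z(d)~.
\]
\end{thm}

\begin{proof}
Fix a graded ordering, and let $\gamma:=d/(2n)$. We claim that every family $\Gamma\subseteq2^{[n]}$ that is closed under subsets satisfies
\begin{equation}\label{eq:downset}
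\sum_{\tau\in\Gamma}\gamma^{|\tau|}~\ge~|\Gamma|^\gamma .
\end{equation}
We use induction on the number of vertices; the claim is clear if there are none. Choose a vertex, and suppose that $a$ faces omit it and $b$ faces contain it, so $a\ge b$. By induction, applied to the deletion and the link, the sum is at least $a^\gamma+\gamma b^\gamma$. By concavity, $(a+b)^\gamma-a^\gamma\le(2^\gamma-1)b^\gamma\le\gamma b^\gamma$. This proves~\eqref{eq:downset}.

Next, the products $f_ix_\tau$, for $1\le i\le u$ and $\tau\in\Delta(P_i)$, are linearly independent on $Z$. Indeed, given a nontrivial relation, let $i$ be the smallest index that appears in it. Restricting to $P_i$ gives a nontrivial relation among the standard monomials of $P_i$, which is impossible. The products with $|\tau|\le j$ have degree at most $d+j$, so
\[
\sum_iH_{P_i}(j)~\le~H_Z(d+j)\qquad\text{for all }j\ge0 .
\]
Multiply by $(1-\gamma)\gamma^j$ and sum over $j$. If $N_k$ is the number of faces of $\Delta(Z)$ of size $k$, we obtain
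\[
\sum_i\sum_{\tau\in\Delta(P_i)}\gamma^{|\tau|}~\le~H_Z(d)+\sum_{j\ge1}\gamma^jN_{d+j}~.
\]
By Lemma~\ref{lem:basic}(3), $N_{d+j}\le(n/d)^jN_d$, so the last sum is at most $N_d\le H_Z(d)$. Now apply~\eqref{eq:downset} to each $\Delta(P_i)$, which has $|P_i|$ faces.
\end{proof}

We pass from this bound to sums of square roots as follows.

\begin{lemma}\label{lem:holder}
Let $0<\gamma\le1/2$ and $0<\beta\le1$. If nonnegative numbers $a_i$ satisfy $\sum a_i\le m$ and $\sum a_i^\gamma\le\beta m$, then $\sum\sqrt{a_i}\le\sqrt\beta\,m$.
\end{lemma}

\begin{proof}
Let $\eta:=1/(2-2\gamma)\in[1/2,1]$, so that $\eta\gamma+(1-\eta)=1/2$. H\"older's inequality gives $\sum\sqrt{a_i}\le(\beta m)^\eta m^{1-\eta}\le\sqrt\beta\,m$.
\end{proof}

\subsection{Adding one codeword}

Adding a new word to a code $A$ adds exactly one face to $\Delta(A)$. For $\sigma\notin\Delta(A)$, let
\[
Q_\sigma(A)~:=~\{v\in\cube\mid\sigma\in\Delta(A\cup\{v\})\}~,
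\]
and let $Q_\sigma(A):=\emptyset$ for $\sigma\in\Delta(A)$. These sets partition $A^c$, and $Q_\sigma(A)$ is empty unless $\sigma$ is a minimal non-face of $\Delta(A)$.

\begin{lemma}\label{lem:Q}
For a graded ordering and $1\le k\le n$,
\[
\sum_{|\sigma|=k}|Q_\sigma(A)|^{k/(2n)}~\le~2(n+1)|A|~.
\]
\end{lemma}

\begin{proof}
For each non-face $\sigma$ of size $k$, choose $g_\sigma\in I(A)$ with leading term $x_\sigma$. It has degree $k$. Let $v\in Q_\sigma(A)$. Then $g_\sigma(v)=1$, because $x_\sigma$ is standard for $A\cup\{v\}$. Moreover, every $f\in I(A)$ with leading term smaller than $x_\sigma$ vanishes at $v$. Otherwise $g_\sigma+f$ would vanish on $A\cup\{v\}$ and have leading term $x_\sigma$.

It follows that the sets $Q_\sigma(A)$, listed in decreasing order of $x_\sigma$, are triangular in degree $k$. It also follows that they lie in $Z:=Z_{k-1}(A)$. Finally, $H_Z(k)\le(n+1)H_Z(k-1)\le(n+1)|A|$, so Theorem~\ref{thm:triangular} gives the result.
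\end{proof}

There is a similar statement for closures.

\begin{lemma}\label{lem:P}
Let $1\le d\le n$, and let $P_t:=Z_d(C_t)\setminus Z_d(C_{t-1})$. Then
\[
\sum_{t=1}^m|P_t|^{d/(2n)}~\le~2m~.
\]
\end{lemma}

\begin{proof}
If $P_t$ is nonempty, then $c_t\notin Z_d(C_{t-1})$. So some $f_t\in I(C_{t-1})$ of degree at most $d$ has $f_t(c_t)=1$. This polynomial vanishes on $P_s$ for $s<t$. For $v\in P_t$, the vectors $\ev(v)$ and $\ev(c_t)$ agree modulo the span of $\ev(C_{t-1})$, so $f_t(v)=1$. Hence the $P_t$ are triangular in degree $d$. Apply Theorem~\ref{thm:triangular} with $Z=Z_d(C_m)$, for which $H_Z(d)\le m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Throughout, let $\gamma:=d/(2n)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $q_\sigma:=\PP(\sigma\in\Delta(C_m))$ and $a_\sigma:=m\,\mu(Q_\sigma(C_{m-1}))$. By Lemmas~\ref{lem:basic}(1) and~\ref{lem:variance},
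\begin{equation}\label{eq:disagree}
\PP(\sigma\in\Delta(C_m)\sd\Delta^*)~=~\min\{q_\sigma,1-q_\sigma\}~\le~2q_\sigma(1-q_\sigma)~\le~2\,\E\sqrt{a_\sigma}~.
\end{equation}
Let $\beta:=4n^2L^{-\gamma}$, so the bound to be proved is $2\sqrt\beta\,m$. Since $\sum q_\sigma\le m$, we may assume that $\beta\le1$. The sets $Q_\sigma(C_{m-1})$ are disjoint, so $\sum a_\sigma\le m$. By~\eqref{eq:mass} and Lemma~\ref{lem:Q} for $k=d,\dots,n$,
\[
\sum_{|\sigma|\ge d}a_\sigma^\gamma~\le~L^{-\gamma}\cdot2n(n+1)m~\le~\beta m~.
\]
Lemma~\ref{lem:holder} gives $\sum_{|\sigma|\ge d}\sqrt{a_\sigma}\le\sqrt\beta\,m$. Summing~\eqref{eq:disagree} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Only the lower bound remains. Let $\varepsilon:=L^{-d/(16n)}$. Since $e_d(m)\le m$, we may assume that $\varepsilon<1/7$, and so $L>1$.

If $m\le2^d$, then $H_{C_m}(d)=|C_m|$ by Lemma~\ref{lem:basic}(4). Each draw repeats an earlier one with probability at most $1/L\le\varepsilon$, so the bound holds. We therefore assume that $m>2^d$. As $L\le2^n$, this implies that $m\varepsilon^2\ge1$.

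Write $Z:=Z_d$, and define
\[
r(t):=\E\,H_{C_t}(d),\qquad h_v(t):=\PP(v\in Z(C_t)),\qquad h(t):=\sum_v\mu(v)h_v(t)~.
\]
All three are nondecreasing in $t$, and $h_v(0)=0$. Let $u_v(t):=h_v(t)(1-h_v(t))$.

\smallskip
{\sc Step 1: Most words enter the closure at a predictable time.} By the exchange property, for $v\notin Z(B)$ we have
\[
\{w\mid v\in Z(B\cup\{w\})\}~=~Z(B\cup\{v\})\setminus Z(B)~.
\]
Lemma~\ref{lem:variance}, applied to the family $\{B\mid v\in Z(B)\}$, thus gives, for $1\le t\le m$,
\[
u_v(t)~\le~\E\sqrt{m\,\mu\big(Z(C_{t-1}\cup\{v\})\setminus Z(C_{t-1})\big)}~.
\]
Averaging over $v$ with respect to $\mu$ is the same as taking $v=c_t$. So, with $P_t$ as in Lemma~\ref{lem:P} and $a_t:=m\,\mu(P_t)$, we have $\sum_v\mu(v)u_v(t)\le\E\sqrt{a_t}$. Now $\sum_ta_t\le m$, and $\sum_ta_t^\gamma\le2L^{-\gamma}m=2\varepsilon^8m$ by~\eqref{eq:mass} and Lemma~\ref{lem:P}. Hence Lemma~\ref{lem:holder} yields
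\begin{equation}\label{eq:fuzz}
\sum_{t=0}^m\sum_v\mu(v)\,u_v(t)~\le~2\varepsilon^4m~.
\end{equation}

\smallskip
{\sc Step 2: Membership in the closure rarely depends on a single draw.} For $1\le i\le t$, let $C_t^{(i)}:=\{c_s\mid s\le t,\ s\ne i\}$. Define
\[
A_t:=\bigcap_{i=1}^tZ\big(C_t^{(i)}\big),\qquad b_v(t):=\PP\big(v\in Z(C_t)\setminus A_t\big),\qquad b(t):=\sum_v\mu(v)b_v(t)~.
\]
Let $k:=\lceil m\varepsilon^2\rceil\le2m\varepsilon^2$, and let $k\le t\le m$. Delete $k$ of the first $t$ draws, chosen uniformly at random. What remains is distributed as $C_{t-k}$. If $v\in Z(C_t)\setminus A_t$, then the deletion removes $v$ from the closure with probability at least $k/t$. Therefore
\[
b_v(t)~\le~\frac mk\,\big(h_v(t)-h_v(t-k)\big)~.
\]
For each $v$, at most $k$ values of $t$ satisfy $h_v(t-k)<1/2\le h_v(t)$, and for these we use $b_v(t)\le1$. For every other $t$, either $h_v(t)<1/2$ or $h_v(t-k)\ge1/2$. In both cases, $h_v(t)-h_v(t-k)\le2u_v(t)+2u_v(t-k)$. By~\eqref{eq:fuzz},
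\[
\sum_{t=k}^mb(t)~\le~k+\frac mk\cdot8\varepsilon^4m~\le~10\,\varepsilon^2m~.
\]
There are $\lceil3\varepsilon m\rceil$ integers $t$ with $m-3\varepsilon m<t\le m$, and all of them exceed $k$. So one of them satisfies $b(t)\le4\varepsilon$. Fix this $t$.

\smallskip
{\sc Step 3: The set $A_t$ certifies the bound.} Let $S$ be the set of indices $i\le t$ for which $c_i\notin Z(C_t^{(i)})$. Let $W$ be the span of the vectors $\ev(c_i)$ with $i\in[t]\setminus S$. The vectors $\ev(c_i)$ with $i\in S$ are linearly independent modulo $W$. For $i\in S$, a vector in the span of $\ev(C_t^{(i)})$ has coefficient zero on $\ev(c_i)$. So $\ev(A_t)\subseteq W$, and
\[
H_{A_t}(d)~\le~H_{C_t}(d)-|S|~.
\]
Next, $\E|S|=t(1-h(t-1))\ge t(1-h(t))$, while $\E\,\mu(A_t^c)=1-h(t)+b(t)$. It follows that
\[
e_d(t)~\le~\E\,\varphi_t(A_t)~\le~r(t)+t\,b(t)~\le~r(m)+4\varepsilon m~.
\]
Finally, $e_d(m)\le e_d(t)+(m-t)\le r(m)+7\varepsilon m$.
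\end{proof}

\subsection{All graded orderings at once}\label{sec:proof-exp}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Choose $\delta>0$, depending only on $\alpha$, such that $d_0:=\lceil\delta n\rceil$ satisfies $\binom n{\le d_0}\le2^{\alpha n/2}$ for large $n$. By Theorem~\ref{thm:main}(1),
\begin{equation}\label{eq:total}
\E\,|\Delta(C_m)\sd\Delta^*|~\le~2^{\alpha n/2}+4n\,2^{-\alpha\delta n/4}\,m~.
\end{equation}
For $d<d_0$, both $H_{C_m}(d)$ and $e_d(m)$ are at most $2^{\alpha n/2}$. For $d_0\le d\le n$, Theorem~\ref{thm:main}(2) has error at most $7\cdot2^{-\alpha\delta n/16}m$. Degrees above $n$ behave like $d=n$. All of these bounds are exponentially small fractions of $m$.

Changing one draw changes $|\Delta(C_m)\sd\Delta^*|$ by at most $2$ and $H_{C_m}(d)$ by at most $1$. By the bounded differences inequality~\cite{McD}, each of them deviates from its mean by more than $m^{2/3}$ with probability at most $2\exp(-m^{1/3}/2)$.

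The complexes $\Delta(C_m)$ and $\Delta^*$ depend only on how the ordering compares squarefree monomials. Each such comparison pattern is induced by a weight vector, so it corresponds to a region of an arrangement of fewer than $3^n$ hyperplanes in $\mathbb R^n$. There are at most $3^{n^2}$ regions. Since $m\ge2^{\alpha n}$, a union bound over the regions and the degrees completes the proof.
\end{proof}

\section{When is a generating set reproducible?}\label{sec:when}

We now compare the Gr\"obner basis with the canonical form, and then examine the hypotheses of Theorem~\ref{thm:main}. Throughout, $C_m'$ denotes an independent copy of $C_m$.

\subsection{Leading terms versus canonical forms}

The errors in Section~\ref{sec:main} are measured against $m$. To measure them against the size of the Gr\"obner basis, we need to know that this basis is rarely small.

\begin{lemma}\label{lem:size}
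Fix a graded ordering and positive integers $M$ and $\ell$, with $M\max_v\mu(v)\le1/4$. Then $\E|\LT(C_t)|\le\ell/4$ for at most $2n\ell$ values of $t\in[M]$.
\end{lemma}

\begin{proof}
For $t\ge1$, let $D_t(v)$ be the least $d$ such that $v\notin Z_d(C_t)$, and let $D_t(v):=n+1$ if $v\in C_t$. Then $1\le D_t(v)\le n+1$, and $D_t(v)$ is nondecreasing in $t$.

Fix $t\in[M]$. Call an index $s$ with $t<s\le t+\ell$ {\em idle} if $D_{s-1}(c_s)=D_t(c_s)\le n$. We claim that at most $|\LT(C_t)|$ indices are idle. Consider those with $D_t(c_s)=d$. The words $c_s$ lie in $Z:=Z_{d-1}(C_t)$, and each is outside the degree-$d$ closure of all earlier draws. So there are at most $H_Z(d)-H_{C_t}(d)$ of them. The complexes $\Delta(C_t)\subseteq\Delta(Z)$ have the same faces of size less than $d$, so this difference counts certain minimal non-faces of $\Delta(C_t)$ of size $d$. Summing over $d$ proves the claim.

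Let $v$ be a further independent draw. For each $s$, the probability that $D_{t+\ell}(v)=D_t(v)\le n$ is at most the probability that $s$ is idle. It is therefore at most $\E|\LT(C_t)|/\ell$. Also, $\PP(v\in C_t)\le1/4$. So, if $\E|\LT(C_t)|\le\ell/4$, then $\E D_{t+\ell}(v)\ge\E D_t(v)+1/2$. At most $2n$ such values of $t$ can be pairwise at distance $\ell$ or more, and the lemma follows.
\end{proof}

\begin{cor}\label{cor:LT}
For every $\alpha>0$ there is $c>0$ such that the following holds for all large $n$. Suppose that $2^{\alpha n}\le M\le2^{-\alpha n}/\max_v\mu(v)$, and fix a graded ordering. Then, for all but $2^{-cn}M$ of the sample sizes $m\in[M]$,
\[
\E\,|\LT(C_m)\sd\LT(C_m')|~\le~2^{-cn}\ \E\,|\LT(C_m)|~.
\]
\end{cor}

\begin{proof}
Inequality~\eqref{eq:total} used only that $L\ge2^{\alpha n}$. So there is $c_1\in(0,\alpha/2)$ such that $\E|\Delta(C_m)\sd\Delta(C_m')|\le2^{-c_1n}M$ for all $m\le M$. Each face in this symmetric difference affects the status of at most $n+1$ leading terms. Now apply Lemma~\ref{lem:size} with $\ell=\lceil2^{-c_1n/2}M\rceil$, and take $c=c_1/3$.
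\end{proof}

In the presence of noise, the canonical form behaves in the opposite way.

\begin{prop}\label{prop:CF}
Let $\mu$ be $\theta$-noisy. For every $m$, a pseudo-monomial of degree $k\ge1$ lies in $\CF(J_{C_m})$ with probability at most $k^{-\theta/(1-\theta)}$. Consequently, if $\theta$ and $\alpha>0$ are fixed and $2^{\alpha n}\le m<2^n$, then
\[
\E\,|\CF(J_{C_m})\cap\CF(J_{C_m'})|~=~o\big(\E\,|\CF(J_{C_m})|\big)\qquad\text{as }n\to\infty .
\]
\end{prop}

\begin{proof}
Let $R:=(1-\theta)/\theta\ge1$. Let $B$ be the subcube on which the pseudo-monomial equals $1$, and let $B_1,\dots,B_k$ be the subcubes obtained by flipping one of its fixed coordinates. Then $\mu(B_i)\le R\,\mu(B)$. The pseudo-monomial is in the canonical form if and only if $C_m$ misses $B$ and meets every $B_i$. In that case, $B$ is the last of these $k+1$ disjoint sets to be visited by $c_1,c_2,\dots$.

Let the draws arrive according to a Poisson process of rate $1$. The first visits to the $k+1$ sets then occur at independent exponential times, whose rates are the masses of the sets. So the probability that $B$ is last is at most
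\[
\int_0^1(1-s^R)^k\,ds~\le~\int_0^\infty e^{-ks^R}ds~=~\Gamma(1+1/R)\,k^{-1/R}~\le~k^{-1/R}.
\]

For the second claim, choose $\delta>0$ with $\theta^{\delta}\ge2^{-\alpha/2}$. Since $\mu(B)\ge\theta^k$, the expected number of elements of the canonical form of degree less than $\delta n$ is at most $3^ne^{-\sqrt m}=o(1)$. By independence, the other degrees contribute at most $(\delta n)^{-1/R}\,\E|\CF(J_{C_m})|$ to the intersection. Finally, the canonical form is nonempty because $m<2^n$.
\end{proof}

\subsection{The hypotheses of the main result}

Our first example shows that $L^{d/n}$ is the relevant parameter in Theorem~\ref{thm:main}(2).

\begin{example}\label{ex:sharp}
Fix a positive integer $\kappa$. Let $d\ge4\kappa$, let $n\ge4d$ be a multiple of $d$, and let $b:=\kappa n/d\le n/4$. Let $D$ consist of the words with exactly $d$ ones among the first $n-b$ coordinates, and let $\mu$ be uniform on $D$. Take $m:=H_D(d)$. By Example~\ref{ex:transitive}, $e_d(m)=m$.

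The $N:=\binom{n-b}d$ squarefree monomials of degree $d$ in the first $n-b$ variables have disjoint supports in $D$, each of mass $1/N$. Hence
\[
N~\le~m~\le~\binom n{\le d}~\le~\tfrac32\binom nd~\le~\tfrac32(1+2b/n)^dN~\le~\tfrac32e^{2\kappa}N~.
\]
Each of these monomials vanishes on $C_m$ with probability $(1-1/N)^m$. So $e_d(m)-\E H_{C_m}(d)\ge N(1-1/N)^m$, which is at least a constant multiple of $m$, with the constant depending only on $\kappa$. Now let $d\to\infty$ and $n/d\to\infty$. Then $L=2^bN/m\to\infty$ and $L^{d/n}\to2^\kappa$, but the relative error does not tend to zero.
\end{example}

Next, Theorem~\ref{thm:main}(1) does not extend to all monomial orderings.

\begin{example}\label{ex:lex}
Let $n$ be even, let $d:=\lfloor n^{1/3}\rfloor$, and let $m:=\binom{n/2}d$. With probability $1/2$, let the first $n/2$ neurons form a uniform word of weight $d$, and otherwise let them form a uniform word of weight less than $d$. Let the remaining neurons be independent fair bits. Then $L\ge2^{n/2}/m$, so the bound in Theorem~\ref{thm:main}(1) is $o(m)$.

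Take a lexicographic ordering in which the last $n/2$ variables are the largest. A monomial in the other variables is standard for $C_m$ exactly when it is standard for the projection of $C_m$ to the first $n/2$ coordinates. Each of the at most $n^d$ words of weight less than $d$ is missing from this projection with probability $e^{-\Omega(n/d)}$. So with high probability the projection is a simplicial complex, and then its standard monomials are its faces. Thus each of the $m$ subsets of $[n/2]$ of size $d$ lies in $\Delta(C_m)$ with probability tending to $1-e^{-1/2}$. No fixed complex is within $o(m)$ of $\Delta(C_m)$ in expectation.
\end{example}

\subsection{Codes that are not undersampled}

The random codes in the experiments of~\cite{garcia} typically contain a constant fraction of all words. For samples of that size, every ordering is allowed.

\begin{prop}\label{prop:dense}
For every distribution $\mu$, every $m$, and every monomial ordering,
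\[
\E\,|\Delta(C_m)\sd\Delta^*|~\le~2\sqrt{m\binom n{\lfloor n/2\rfloor}}~.
\]
In particular, this is $O(n^{-1/4}m)$ when $m$ is at least a constant multiple of $2^n$.
\end{prop}

\begin{proof}
Inequality~\eqref{eq:disagree} holds for every ordering. The sets $\sigma$ with $a_\sigma>0$ are minimal non-faces of $\Delta(C_{m-1})$, so they form an antichain. Apply Sperner's theorem and the Cauchy--Schwarz inequality, using $\sum a_\sigma\le m$.
\end{proof}

The formula for the Hilbert function also has a version with no undersampling hypothesis, at the price of a shift in degree that does not depend on $n$. We state it for codes whose words are present independently. Sampling with a Poisson number of draws is a special case.

\begin{thm}\label{thm:shift}
Let $C$ contain each word $v\in\cube$ independently, with an arbitrary probability $p_v$. Let $e:=\min_A\big(H_A(d)+\sum_{v\notin A}p_v\big)$, where $d\ge0$. Then $\E H_C(d)\le e$, and for every $j\ge1$,
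\[
\E\,H_C(d+j)~\ge~(1-5j2^{-j})\,e~.
\]
\end{thm}

The proof requires a concentration lemma, which we prove by Talagrand's induction method~\cite{Tal95}. A closely related inequality, with an application to unions of matroids, is due to Alon {\em et al.}~\cite{AGP}.

\begin{lemma}\label{lem:thin}
Let $\mathcal B$ be a nonempty family of subsets of a finite set, closed under taking subsets. Let $\rho(S)$ be the least number of elements that must be deleted from $S$ to reach $\mathcal B$. Let $D$ and $D'$ contain each element $v$ independently, with probabilities $q_v$ and $(1-\varepsilon)q_v$ respectively, where $0<\varepsilon<1$. Then
\[
\E\big[(1-\varepsilon)^{-\rho(D')}\big]\cdot\PP(D\in\mathcal B)~\le~1~.
\]
\end{lemma}

\begin{proof}
We use induction on the size of the ground set; the empty case is clear. Fix an element $v$. On the remaining elements, consider $\mathcal B_0:=\{S\mid S\in\mathcal B\}$ and $\mathcal B_1:=\{S\mid S\cup\{v\}\in\mathcal B\}\subseteq\mathcal B_0$. Let $\pi$ and $s\pi$ be the probabilities that $D\setminus\{v\}$ lies in $\mathcal B_0$ and in $\mathcal B_1$. We may assume that $\pi>0$. Then $0\le s\le1$ and $\PP(D\in\mathcal B)=\pi(1-q_v(1-s))$.

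If $v\in D'$, we may either keep $v$ and aim for $\mathcal B_1$, or delete $v$ and aim for $\mathcal B_0$. By induction, the expectation is therefore at most
\[
\frac1\pi\left(1+(1-\varepsilon)q_v\Big(\min\Big\{\frac1s,\frac1{1-\varepsilon}\Big\}-1\Big)\right)~\le~\frac{1+q_v(1-s)}\pi~,
\]
where $1/0:=\infty$. So the product is at most $1-q_v^2(1-s)^2\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
The upper bound follows from $H_C(d)\le H_A(d)+|C\setminus A|$. For the lower bound, we may assume that $\varepsilon:=2j2^{-j}<1$. By Edmonds' min-max theorem for polymatroids~\cite{Edmonds}, there are numbers $0\le y_v\le p_v$ with sum $e$ such that $y(A):=\sum_{v\in A}y_v\le H_A(d)$ for all $A$. Let $D$ and $D'$ contain each $v$ independently, with probabilities $(1-\varepsilon)y_v$ and $(1-\varepsilon)^2y_v$. We can couple $D'$ and $C$ so that $D'\subseteq C$.

For any nonempty set $A$ in the support of $y$,
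\[
\sum_{v\in A}y_v\,\PP\big(v\in Z_d(D\cap A)\big)~\le~\E\,y\big(Z_d(D\cap A)\big)~\le~\E\,H_{D\cap A}(d)~\le~(1-\varepsilon)\,y(A)~.
\]
So some $v\in A$ lies outside $Z_d(D\cap A)$ with probability at least $\varepsilon$. Removing such words one at a time, we can list the support of $y$ as $v_1,\dots,v_N$ so that, with $A_i:=\{v_1,\dots,v_{i-1}\}$,
\[
\PP\big(v_i\notin Z_d(D\cap A_i)\big)~\ge~\varepsilon\qquad\text{for all }i.
\]

Apply Lemma~\ref{lem:thin} and Markov's inequality to $\{S\subseteq A_i\mid v_i\notin Z_d(S)\}$. Except with probability $(1-\varepsilon)^{2^j}/\varepsilon\le2^{-j}$, some polynomial of degree at most $d$ equals $1$ at $v_i$ and is nonzero at fewer than $2^j$ words of $D'\cap A_i$. By Lemma~\ref{lem:basic}(4), some polynomial of degree at most $j$ equals $1$ at $v_i$ and vanishes at those words. The product of the two shows that $v_i\notin Z_{d+j}(D'\cap A_i)$.

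This event is independent of whether $v_i\in D'$, and $H_{D'}(d+j)$ counts the indices $i$ for which both occur. Thus $\E H_{D'}(d+j)\ge(1-\varepsilon)^2(1-2^{-j})\,e\ge(1-5j2^{-j})\,e$.
\end{proof}

\section{Receptive-field relationships inferred from a sample}\label{sec:RF}

A polynomial $\sum_{\sigma\in\Sigma}x_\sigma$ vanishes at the codeword of a stimulus exactly when that stimulus lies in an even number of the intersections $\bigcap_{i\in\sigma}U_i$, for $\sigma\in\Sigma$. The receptive-field relationships of Types 1--6 in~\cite{neural_ring,garcia} all come from statements of this kind. When such relationships are read off from a sample, they are guaranteed only for the observed stimuli. A new stimulus obeys all of those of degree at most $d$ precisely when its codeword lies in $Z_d(C_m)$. The next result identifies this random set with the core, up to a set of small probability.

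\begin{thm}\label{thm:core}
Let $\mu$ be any distribution, let $1\le d\le n$ and $1\le\ell<m$, and let $\varepsilon:=L^{-d/(16n)}$. Write $F^-:=F_d(m-\ell)$ and $F^+:=F_d(m+\ell)$. Then
\[
\E\,\mu\big(F^-\setminus Z_d(C_m)\big)\le\frac{7\varepsilon m}\ell\qquad\text{and}\qquad
\E\,\mu\big(Z_d(C_m)\setminus F^-\big)\le\mu(F^+\setminus F^-)+\frac{22\,\varepsilon m}\ell~.
\]
\end{thm}

\begin{proof}
Let $r(t):=\E H_{C_t}(d)$ and $r^-(t):=\E H_{C_t\cap F^-}(d)$. Then $r(t)\le r^-(t)+t\,\mu((F^-)^c)$. By Theorem~\ref{thm:main}(2) and Lemma~\ref{lem:core}, $r(m-\ell)\ge\varphi_{m-\ell}(F^-)-7\varepsilon m$. It follows that
\[
r^-(m-\ell)~\ge~H_{F^-}(d)-7\varepsilon m~\ge~r^-(m)-7\varepsilon m~.
\]
On the other hand, for $t<m$,
\[
r^-(t+1)-r^-(t)~=~\E\,\mu\big(F^-\setminus Z_d(C_t\cap F^-)\big)~\ge~\E\,\mu\big(F^-\setminus Z_d(C_m)\big)~.
\]
Summing over $m-\ell\le t<m$ gives the first inequality.

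The undersampling ratio for $m+\ell$ draws is at least $L/2$. So Theorem~\ref{thm:main}(2) gives $r(m+\ell)\ge\varphi_{m+\ell}(F^+)-15\varepsilon m$. Also, $r(m)\le\varphi_m(F^+)$. The increments $r(t+1)-r(t)=1-\E\,\mu(Z_d(C_t))$ are nonincreasing, so
\[
\ell\,\big(1-\E\,\mu(Z_d(C_m))\big)~\ge~r(m+\ell)-r(m)~\ge~\ell\,\big(1-\mu(F^+)\big)-15\varepsilon m~.
\]
Thus $\E\,\mu(Z_d(C_m))\le\mu(F^+)+15\varepsilon m/\ell$. The second inequality now follows from the first and the identity $\mu(Z\setminus F^-)=\mu(Z)-\mu(F^-)+\mu(F^-\setminus Z)$.
\end{proof}

\begin{remark}
The cores are nested, so for fixed $\ell$ the terms $\mu(F^+\setminus F^-)$ sum to at most $2\ell$ over all $m$. Now let $M$ be as in Corollary~\ref{cor:LT}, and let $c>0$ be small enough in terms of $\alpha$. Take $\ell=\lceil2^{-cn}M\rceil$. If $d$ is at least the number $d_0$ from Section~\ref{sec:proof-exp}, then $\varepsilon M/\ell$ is exponentially small. If $d<d_0$, the same proof applies with the error in Theorem~\ref{thm:main}(2) replaced by the trivial bound $2^{\alpha n/2}$. In both cases, $\E\,\mu(Z_d(C_m)\sd F_d(m))$ is exponentially small for all but an exponentially small fraction of the sample sizes $m\in[M]$.
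\end{remark}

\begin{example}
We return to Example~\ref{ex:mixture}, with $d=\lfloor n/20\rfloor$ and $m=\lceil2^{n/4}\rceil$. For large $n$, we have $\binom{n/2}{\le d}\le2^{0.24n}$ and $\binom n{\le d}\ge2^{0.28n}$, and $L$ is exponentially large. With $\ell=\lfloor m/2\rfloor$, both $F^-$ and $F^+$ equal the subspace $D$. About half of the sample lies outside $D$, and no linear equation of $D$ is likely to hold on the whole sample. Even so, the Gr\"obner basis elements of degree at most $d$ cut out $D$, up to a set of exponentially small expected mass. They therefore classify a new firing pattern according to the component of the mixture that produced it.
\end{example}

\section{Discussion}\label{sec:discussion}

We have shown that if a sample is exponentially large and exponentially undersampled, then its standard monomials for graded orderings are essentially determined by the underlying distribution. The same is true of its Hilbert function, for which we gave a formula. For most sample sizes, it is also true of the leading terms of the Gr\"obner basis and of the set of patterns that obey the inferred relationships. Under independent noise, the canonical form is not reproducible in this sense. This is a statistical answer to the question of what a Gr\"obner basis says about a code. It does not classify the individual polynomials that can appear, and its bounds are informative only for large populations and large samples. Several problems remain:
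\begin{enumerate}
\item Describe the complex $\Delta^*$ directly in terms of $\mu$. Theorem~\ref{thm:main} determines only its approximate face numbers.
\item Find the best possible error term in Theorem~\ref{thm:main}(2) as a function of $L^{d/n}$.
\item Characterize the distributions whose standard monomials are reproducible for every monomial ordering. By Example~\ref{ex:lex}, undersampling alone is not enough.
\item Describe the cores $F_d(m)$ geometrically for noisy codes with convex receptive fields.
\end{enumerate}
Progress on the last problem would show which features of the stimulus space can be recovered from a Gr\"obner basis of recorded activity.

\begin{thebibliography}{99}

\bibitem{ASW} E.~Abbe, A.~Shpilka, and A.~Wigderson. Reed--Muller codes for random erasures and errors. {\em IEEE Trans. Inform. Theory}, 61, 2015.

\bibitem{AY} E.~Abbe and M.~Ye. Reed--Muller codes polarize. {\em IEEE Trans. Inform. Theory}, 66, 2020.

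\bibitem{AGP} N.~Alon, N.~Gravin, T.~Pollner, A.~Rubinstein, H.~Wang, S.~M. Weinberg, and Q.~Zhang. A bicriterion concentration inequality and prophet inequalities for $k$-fold matroid unions. In {\em Innovations in Theoretical Computer Science}, 2025.

\bibitem{Arikan} E.~Ar\i kan. Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. {\em IEEE Trans. Inform. Theory}, 55, 2009.

\bibitem{BHSS} S.~Bhandari, P.~Harsha, R.~Saptharishi, and S.~Srinivasan. Vanishing spaces of random sets and applications to Reed--Muller codes. In {\em Computational Complexity Conference}, 2022.

\bibitem{BG} S.~G. Bobkov and F.~G\"otze. Discrete isoperimetric and Poincar\'e-type inequalities. {\em Probab. Theory Related Fields}, 114, 1999.

\bibitem{CCPV} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a submodular set function subject to a matroid constraint. In {\em Integer Programming and Combinatorial Optimization}, 2007.

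\bibitem{CLO} D.~Cox, J.~Little, and D.~O'Shea. {\em Ideals, Varieties, and Algorithms}. Springer, fourth edition, 2015.

\bibitem{neural_ring} C.~Curto, V.~Itskov, A.~Veliz-Cuba, and N.~Youngs. The neural ring: an algebraic tool for analyzing the intrinsic structure of neural codes. {\em Bull. Math. Biol.}, 75, 2013.

\bibitem{Edmonds} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In {\em Combinatorial Structures and their Applications}. Gordon and Breach, 1970.

\bibitem{EG} R.~Eldan and R.~Gross. Concentration on the Boolean hypercube via pathwise stochastic analysis. {\em Invent. Math.}, 230, 2022.

\bibitem{garcia} R.~Garcia, L.~D. Garc\'{\i}a Puente, R.~Kruse, J.~Liu, D.~Miyata, E.~Petersen, K.~Phillipson, and A.~Shiu. Gr\"obner bases of neural ideals. {\em Internat. J. Algebra Comput.}, 28, 2018. arXiv:1612.05660.

\bibitem{HR} G.~Heged\H{u}s and L.~R\'onyai. Gr\"obner bases for complete uniform families. {\em J. Algebraic Combin.}, 17, 2003.

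\bibitem{KS} P.~Keevash and B.~Sudakov. Set systems with restricted cross-intersections and the minimum rank of inclusion matrices. {\em SIAM J. Discrete Math.}, 18, 2005.

\bibitem{KKMPSU} S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D. Pfister, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke. Reed--Muller codes achieve capacity on erasure channels. {\em IEEE Trans. Inform. Theory}, 63, 2017.

\bibitem{Margulis} G.~A. Margulis. Probabilistic characteristics of graphs with large connectivity. {\em Problemy Peredachi Informatsii}, 10, 1974.

\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In {\em Surveys in Combinatorics}. Cambridge University Press, 1989.

\bibitem{NW} Z.~Nie and A.~Y. Wang. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. {\em J. Combin. Theory Ser. A}, 134, 2015.

\bibitem{OS} S.~Onn and B.~Sturmfels. Cutting corners. {\em Adv. in Appl. Math.}, 23, 1999.

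\bibitem{scaling} Optimal finite-length scaling for Reed--Muller codes on the BEC. Preprint, arXiv:2612.22719, 2026.

\bibitem{SS} O.~Sberlo and A.~Shpilka. On the performance of Reed--Muller codes with respect to random errors and erasures. In {\em Symposium on Discrete Algorithms}, 2020. arXiv:1811.12447.

\bibitem{Tal93} M.~Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. {\em Geom. Funct. Anal.}, 3, 1993.

\bibitem{Tal95} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. {\em Publ. Math. Inst. Hautes \'Etudes Sci.}, 81, 1995.

\end{thebibliography}

\end{document}
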